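# ADAPTED SELECTION AND STOCHASTIC OPTIMIZATION IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

We consider nonconvex stochastic optimization problems in which decisions are taken at a countable, possibly dense, set of times and the decision path lies in a given Borel set. For separable filtrations we find a necessary and sufficient condition for the minimum to be attained for every cost having compact level sets and an integrable lower bound. The same condition is equivalent to an adapted selection theorem, and to every randomized program being a mixture of ordinary ones. Whenever it fails, a counterexample can be built from Tsirelson's equation.

For unrestricted decisions at a dense set of times, the condition says that the filtration is generated by a step process. A set of paths satisfies it for all filtrations exactly when the germs of its paths can be classified by Borel functions.

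**1.1.** Let $(\Omega,\mathcal F,P)$ be a complete probability space with a right-continuous filtration $(\mathcal F_t)_{t\ge0}$ such that $\mathcal F_0$ contains the null sets. Fix a countable set $T\subset[0,\infty)$ of decision times,¹ a Polish space $X$, and a nonempty Borel set $K\subset X^T$ of admissible paths. For a function $\varphi:K\times\Omega\to(-\infty,+\infty]$ we pose the following problem.

(I) Minimize
$$\Phi(\xi)=E\varphi(\xi(\omega),\omega)$$
over all mappings $\xi:\Omega\to K$ whose coordinates $\xi_t$ are $\mathcal F_t$-measurable $(t\in T)$.

Continuous time is included by taking $T$ to be the nonnegative rationals. A continuous path is determined by its values there, and a discontinuous control can be represented by its integral.

For finite $T$, Evstigneev [6] proved by dynamic programming that the minimum is attained whenever $\varphi$ has compact level sets and an integrable lower bound. Nothing is required of the filtration, and no convexity is needed. The compactness assumption was later weakened in [16], still for finitely many stages.

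In continuous time two opposite phenomena are known. Optimal stopping behaves like the finite case: randomized stopping times form a compact set whose extreme points are stopping times [1], [5]. On the other hand, Tsirelson's equation [18], [19] has a weak solution but no adapted one. Accordingly, extreme nonanticipating couplings, which are adapted in finite discrete time, need not be adapted in continuous time [15]. Existence theorems for nonconvex problems therefore usually enlarge the probability space, or rely on a special structure of the cost, as in [2].

We determine exactly which pairs, consisting of a separable filtration and a set $K$, admit the existence theorem of [6]. It fails precisely when there is an attainable moment immediately after which the information and the decisions both branch infinitely often.

Backward induction is not available here, and we do not construct Bellman functions. Instead we study an extreme randomized solution at the first moment when it randomizes. The other tools are measurable selection and a construction of Glimm–Effros type [9].

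**1.2.** For $x\in X^T$, let $x^t$ be the restriction of $x$ to $T\cap[0,t]$, and put $x^\infty=x$. The images of a measure $\mu$ and of a set $\Gamma$ under $x\mapsto x^t$ are written $\mu^t$ and $\Gamma^t$. Let $\mathcal B$ be the Borel σ-algebra of $X^T$, and put
$$\mathcal B_t=\sigma(x^t),\qquad \mathcal B_{t-}=\sigma(x_s:s<t),\qquad \mathcal B_{t+}=\bigcap_{s>t}\mathcal B_s .$$
Paths $x,y$ have the *same germ at $t$* if $x^s=y^s$ for some $s>t$.

As in [6], the mappings admitted in (I) are called *programs*, and $\mathfrak B(K)$ is the class of functions $\varphi$ such that:

(i) $\varphi$ is $\mathcal B\times\mathcal F$-measurable;

(ii) $\varphi(x,\omega)\ge m(\omega)$ for some integrable $m$;

(iii) all the sets $\{x\in K:\varphi(x,\omega)\le c\}$, $c\in\mathbb R$, are compact.

A *nonanticipating set* is a mapping $\omega\mapsto\Gamma(\omega)$ into the nonempty compact subsets of $K$ such that, for each $t$, $\Gamma^t$ is $\mathcal F_t$-measurable for the Hausdorff metric.

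A *randomized program* is a random probability measure $\mu=\mu_\omega$ on $K$ such that $\mu(B)$ is $\mathcal F_t$-measurable for all $t$ and $B\in\mathcal B_t$. Randomized programs, identified when equal a.s., form a convex set. Programs correspond to point masses. We call $\mu$ a *mixture* if there is a measurable $\xi:[0,1]\times\Omega\to K$ such that each $\xi(r,\cdot)$ is a program and, a.s., $\mu_\omega$ is the image of Lebesgue measure under $\xi(\cdot,\omega)$.

The criterion involves one property of the filtration and one of $K$.

DEFINITION 1. A stopping time $\tau$ with $P(\tau<\infty)>0$ is *noisy* if for every $\delta>0$ there is $A\in\mathcal F_{\tau+\delta}$ such that $P(A\mid\mathcal F_\tau)=1/2$ on $\{\tau<\infty\}$.

DEFINITION 2. Let $S$ be the compact space of sequences $a=(a_0,a_1,\dots)$ with $a_k=\pm1$. A *cascade at $(y,t)$* consists of a continuous mapping $\beta:S\to K$ and numbers $t_0>t_1>\cdots$ tending to $t$, such that $\beta(a)^t=y^t$ for all $a$ and, for every $k$,
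$$\beta(a)^{t_k}=\beta(b)^{t_k}\iff a_j=b_j\ \text{ for all } j\ge k. \tag{1}$$

Thus a fair coin can be tossed arbitrarily soon after a noisy time. In a cascade, a free binary choice is made in each interval $(t_{k+1},t_k]$.

ASSUMPTION. Where indicated, the filtration is assumed *separable*: $\mathcal F_\infty=\bigvee_t\mathcal F_t$ is generated by countably many events and the null sets.²

We can now state the results.

THEOREM 1. *For a separable filtration, the following assertions are equivalent.*

*(a) The minimum in (I) is attained for every $\varphi\in\mathfrak B(K)$.*

*(b) For every nonanticipating set $\Gamma$ there is a program $\xi$ with $\xi\in\Gamma$ a.s.*

*(c) Every randomized program is a mixture.*

*(d) Every extreme randomized program is a program.*

*(e) There is no pair of a noisy time $\tau$ and a program $\xi$ such that $K$ has a cascade at $(\xi(\omega),\tau(\omega))$ for almost all $\omega\in\{\tau<\infty\}$.*

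*Without separability, (e) still implies (a), (b) and (d).*

The criterion becomes explicit when either $K$ or the filtration is unrestricted. A *step process* is a process with values in a Polish space such that, for each path and each $t$, the path is constant on some interval $[t,t+\delta)$. Its jumps may accumulate from the left.

THEOREM 2. *Suppose that the filtration is separable and that $K$ has a cascade at every $(y,t)\in K\times[0,\infty)$. Then (a)–(e) hold if and only if the filtration is the usual augmentation of the natural filtration of a step process.*

The hypothesis on $K$ holds if $T$ is dense in $[0,\infty)$, $X$ has at least two points, and $K=X^T$: encode $a_k$ in the coordinate $t_k\in T$. For dense $T$ it also holds for the real 1-Lipschitz paths: use the slope $a_k$ on $(t_{k+1},t_k)$. The filtrations in Theorem 2 are the transfinite version of the jumping filtrations of Jacod and Skorohod [11].

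THEOREM 3. *The following properties of $K$ are equivalent.*

*(α) Assertion (a) holds for every filtration, separable or not.*

*(β) Assertion (a) holds for the filtration of a Brownian motion.*

*(γ) $K$ has no cascade.*

*(δ) For every $t$ there is a Borel mapping $\gamma_t$ of $K$ into a Polish space such that $\gamma_t(x)=\gamma_t(y)$ if and only if $x$ and $y$ have the same germ at $t$.*

**1.3.** We list some consequences.

*Discrete time.* If $T$ is well ordered, there are no cascades. For finite $T$ we recover the existence theorem of [6].

*Piecewise analytic decisions.* Let $T=\mathbb Q\cap[0,1]$. Let $K$ be a Borel set of continuous paths in $\mathbb R^d$, each given by a convergent power series on some interval $[t,t+\delta]$ for every $t<1$. The germ at $t$ is classified by $x^t$ and the Taylor coefficients. So every $\varphi\in\mathfrak B(K)$ has an optimal program, for every filtration.

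For example, consider right-continuous piecewise constant controls $u$ on $[0,1)$, with values in a compact subset of $\mathbb R^d$ and a finite number $N(u)$ of switches. Let $\psi(u,\omega)$ be jointly measurable, bounded below by an integrable variable, and lower semicontinuous in $u$ for the $L^1$ norm. Then $E[\psi(u,\omega)+N(u)]$ attains its minimum over adapted controls. Indeed, the sets $\{N\le n\}$ are compact in $L^1$, and we may take $x_t=\int_0^tu$. Neither additivity nor a Markov structure is required. (For a fixed number of stopping times, compare [13].)

*Lévy noise.* Let $K$ be as in Theorem 2 and let the filtration be that of a Lévy process in $\mathbb R^d$. Then (a) holds exactly when the process is compound Poisson with drift. In every other case the marginal laws at positive times have no atoms [17, Theorem 27.4], so $\tau=0$ is noisy.

*Weak and strong solutions.* Regard a measurable set $G\subset K\times\Omega$ as a stochastic equation. Randomized programs carried by $G$ are its compatible weak solutions (cf. [14]). If the filtration is separable and (e) holds, then (c) and Fubini's theorem turn any such weak solution into a strong one. No uniqueness hypothesis is needed.

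**2.1.** We first record the known facts that will be used.

(F1) *Measurable selection* [4, Theorems III.22, III.23]. Let $Z$ be Polish, let $\mathcal G\subset\mathcal F$ contain the null sets, and let $G\subset Z\times\Omega$ be measurable for the product of the Borel σ-algebra and $\mathcal G$. Then the projection of $G$ on $\Omega$ belongs to $\mathcal G$, and $G$ has a $\mathcal G$-measurable selector on this projection.

(F2) *Young measures* [3]. Let $Z$ be a compact metric space. The random probability measures on $Z$ form a compact set in the topology generated by the functionals $E[\eta\int f\,d\mu]$, where $\eta\in L^1$ and $f\in C(Z)$. If $\psi(z,\omega)$ is jointly measurable, lower semicontinuous in $z$ and bounded below by an integrable variable, then $\mu\mapsto E\int\psi\,d\mu$ is lower semicontinuous.

(F3) *Maharam's lemma* [7, 331B]. Let $\mathcal G\subset\mathcal H$ be σ-algebras on a probability space. Suppose there is no event of positive probability in $\mathcal H$ on which $\mathcal G$ and $\mathcal H$ have the same trace up to null sets. Then $P(A\mid\mathcal G)=1/2$ for some $A\in\mathcal H$.

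(F4) *The Glimm–Effros dichotomy* [9]. Consider a Borel equivalence relation on a standard Borel space. If its classes are not the fibers of a Borel mapping into a Polish space, then there is a probability measure which vanishes on each class and is $0$ or $1$ on each invariant Borel set. This fact is needed only for (δ) in Theorem 3.

We also use two elementary observations without further comment. A variable vanishing on $\{\tau=\infty\}$ is $\mathcal F_\tau$-measurable if and only if it is $\mathcal F_t$-measurable on $\{\tau<t\}$ for each $t$. If $\mu$ is a randomized program and $g$ is bounded and $\mathcal B_t\times\mathcal F_t$-measurable, then $\int g\,d\mu$ is $\mathcal F_t$-measurable.

**2.2.** The next two lemmas concern the filtration.

LEMMA 1. *Let $\tau$ be a stopping time with $P(\tau<\infty)>0$ which is not noisy. Then there are a rational $q$ and an event $A\subset\{\tau<q\}$ with $P(A)>0$ such that every $\mathcal F_q$-measurable random element of a Polish space coincides a.s. on $A$ with an $\mathcal F_\tau$-measurable one.*

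PROOF. Apply (F3) on $\{\tau<\infty\}$. For some $\delta>0$, the σ-algebras $\mathcal F_{\tau+\delta}$ and $\mathcal F_\tau$ have the same trace on an event $A_0\subset\{\tau<\infty\}$ of positive probability. Choose $q$ so that $A=A_0\cap\{\tau<q\le\tau+\delta\}$ has positive probability. If $B\in\mathcal F_q$, then $B\cap\{q\le\tau+\delta\}\in\mathcal F_{\tau+\delta}$. This proves the assertion for indicators. The general case follows by approximation with simple functions. ∎

Lemma 2 shows that an unsolvable equation of Tsirelson's type can be found after every noisy time. The counting argument is modelled on the fact that $\varprojlim^1$ of a sequence of countable groups is either trivial or uncountable [8].

LEMMA 2. *Let the filtration be separable and let $\tau$ be noisy. Let $t_k$ be $\mathcal F_\tau$-measurable variables which decrease strictly to $\tau$ on $\{\tau<\infty\}$ and equal $\infty$ elsewhere. There exist $\mathcal F_{t_{k+1}}$-measurable signs $\varepsilon_k$ such that no sequence of $\mathcal F_{t_k}$-measurable signs $a_k$ satisfies*
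$$a_k=\varepsilon_k a_{k+1}\qquad(k\ge0) \tag{2}$$
*a.s. on $\{\tau<\infty\}$.*

PROOF. The $t_k$ are stopping times, and the σ-algebras $\mathcal H_k=\mathcal F_{t_k}$ decrease to $\mathcal F_\tau$. In this proof expectations refer to $Q=P(\,\cdot\mid\tau<\infty)$.

Given $k$, choose $\delta$ with $Q(t_k<\tau+\delta)<1/2$ and take $A$ from Definition 1. Put $e=2\cdot 1_A-1$ on $\{\tau+\delta\le t_k\}$ and $e=1$ elsewhere. Then $e$ is $\mathcal H_k$-measurable and $E|E(e\mid\mathcal F_\tau)|<1/2$. By reverse martingale convergence, we can therefore choose successively integers $0=k_0<k_1<\cdots$ and $\mathcal H_{k_i+1}$-measurable signs $e_i$ such that
$$E|E(e_i\mid\mathcal H_{k_{i+1}})|<1/2 .$$

For $\alpha\in\{0,1\}^{\mathbb N}$, consider (2) with $\varepsilon_{k_i}=e_i^{\alpha_i}$ and all other $\varepsilon_k$ equal to $1$. Suppose that the equations for $\alpha\ne\alpha'$ have solutions $a,a'$ of the stated kind. If $i$ is the first index with $\alpha_i\neq\alpha'_i$, then
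$$a_0a_0'=e_i\,a_{k_{i+1}}a'_{k_{i+1}} .$$
Hence $E\,a_0a_0'<1/2$, and $E(a_0-a_0')^2>1$. Since $L^2(\mathcal F_\infty,Q)$ is separable, the equation is solvable for at most countably many $\alpha$. Any other $\alpha$ gives the required signs. ∎

**2.3.** We now describe cascades in terms of measures. Fix a Polish topology on $K$ which is finer than the one induced by $X^T$ and has the same Borel sets [12, Theorem 13.1]. Call it the *fine* topology. The next lemma is a version of the Glimm–Effros construction which keeps track of time.

LEMMA 3. *The set $K$ has a cascade at $(y,t)$ if and only if it carries a probability measure $\nu$ such that*
$$\nu^t=\delta_{y^t},\qquad \mathcal B_{t+}\text{ is }\nu\text{-trivial},\qquad \nu^s\text{ has no atoms for any }s>t. \tag{3}$$
*In this case the cascade can be chosen continuous for the fine topology.*

PROOF. Given a cascade, let $\nu$ be the image of the coin-tossing measure on $S$. Then (3) follows from Definition 2 and Kolmogorov's zero-one law.

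Conversely, assume (3) and fix a complete metric for the fine topology. Let $S_k$ be the set of words $w=(w_0,\dots,w_{k-1})$ of signs. We construct numbers $t_k>t$, closed sets $F_w\subset K$, and laws $\pi_k$ of families of paths $z=(z_w)_{w\in S_k}$, with these properties:

1. Each $z_w$ has law $\nu$. For $j\le k$, we have $z_w^{t_j}=z_{w'}^{t_j}$ a.s. whenever $w_i=w'_i$ for $j\le i<k$.
2. The set $C_k=\prod_{w\in S_k}F_w$ has positive $\pi_k$-measure.
3. For $w,w'\in S_k$, the sets $F_{w+},F_{w-}$ lie in $F_w$ and have diameter at most $2^{-k}$. Moreover, $x^{t_k}\ne x'^{\,t_k}$ for all $x\in F_{w+}$ and $x'\in F_{w'-}$.

Start with $t_0=t+1$, $\pi_0=\nu$ and $F_\emptyset=\{x\in K:x^t=y^t\}$.

Suppose that level $k$ has been constructed, and put $c=\pi_k(C_k)$. By property 1, all the $z_w$ have the same restriction to $[0,s]$ when $s\le t_k$. Denote it by $z^s$. For $t<s<t_k$, take two families $z,z'$ of law $\pi_k$ which share this restriction and are conditionally independent given it. Let $\Pi_s$ be their joint law. Jensen's inequality gives
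$$\Pi_s(C_k\times C_k)=\int\pi_k(C_k\mid z^s)^2\,d\pi_k\ge c^2 .$$
Since $\nu^{t_k}$ has no atoms, $X^T$ can be divided into sets $G_1,\dots,G_n\in\mathcal B_{t_k}$ of $\nu$-measure $1/n<c^2$. By the triviality of $\mathcal B_{t+}$,
$$\Pi_s(z^{t_k}=z'^{\,t_k})\le\sum_i\int\nu(G_i\mid\mathcal B_s)^2\,d\nu\longrightarrow\frac1n\qquad(s\downarrow t).$$
Choose $t_{k+1}=s<t+1/(k+1)$ for which the left side is less than $c^2$. Put $\pi_{k+1}=\Pi_s$, where $z_{w+}=z_w$ and $z_{w-}=z'_w$. Property 1 is preserved.

The open set
$$O=\{z_{w+}^{t_k}\ne z_{w'-}^{t_k}\ \text{ for all }w,w'\in S_k\}$$
meets $C_k\times C_k$ in a set of positive $\pi_{k+1}$-measure. It is a countable union of products of closed balls of diameter at most $2^{-k}$. One of these products meets $C_k\times C_k$ in a set of positive measure. Intersecting its factors with the corresponding $F_w$ gives sets $F_{w\pm}$ with properties 2 and 3.

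Let $\beta(a)$ be the unique point of $\bigcap_kF_{(a_0,\dots,a_{k-1})}$. The mapping $\beta$ is continuous for the fine topology, and $\beta(a)^t=y^t$.

Suppose that $a_i=b_i$ for $i\ge j$. By properties 1 and 2, for each $k\ge j$ the sets $F_{(a_0,\dots,a_{k-1})}$ and $F_{(b_0,\dots,b_{k-1})}$ contain paths which agree up to $t_j$. In the limit, $\beta(a)^{t_j}=\beta(b)^{t_j}$. If instead $a_k\ne b_k$ for some $k\ge j$, property 3 shows that $\beta(a)$ and $\beta(b)$ differ by time $t_k\le t_j$. This proves (1). ∎

**3.1.** The sufficiency of (e) rests on the following description of extreme points. Separability is not assumed in it.

THEOREM 4. *Let $\mu$ be an extreme randomized program which is not a program, and put*
$$\tau=\inf\{t:\mu^t\text{ is not a point mass}\}.$$
*Then $\tau$ is a noisy stopping time, and there is a program $\xi$ such that $K$ has a cascade at $(\xi,\tau)$ a.s. on $\{\tau<\infty\}$.*

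PROOF. We have $\tau<t$ exactly when $\mu^q$ is not a point mass for some rational $q<t$. So $\tau$ is a stopping time. Since $\mu$ is not a program, $P(\tau<\infty)>0$.

*Step 1. Perturbations.* Let $D(x,\omega)$ be bounded and measurable. Suppose that $D=0$ on $\{\tau=\infty\}$, that $\int D\,d\mu=0$, and that
$$\int_BD\,d\mu\ \text{ is $\mathcal F_t$-measurable on }\{\tau<t\}\qquad(t\ge0,\ B\in\mathcal B_t). \tag{4}$$
We claim that $\int|D|\,d\mu=0$ a.s.

Let $B\in\mathcal B_t$. On $\{\tau>t\}$, $\mu(B)$ is $0$ or $1$, so $\int_BD\,d\mu=0$ there. Together with (4) for $s>t$, this shows that the integral is $\mathcal F_s$-measurable on all of $\Omega$. By right-continuity it is $\mathcal F_t$-measurable. Thus $(1\pm cD)\mu$ are randomized programs for small $c>0$, and the claim follows from extremality.

We shall need conditional probabilities that depend measurably on parameters. For $H\in\mathcal B$, there is a version of $\lambda(H\mid\mathcal B_{t-})(x)$ which is jointly Borel in the probability measure $\lambda$, in $t\in[0,\infty]$ and in $x$, and which involves only the coordinates $x_s$ with $s<t$.

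To obtain it, enumerate $T$ and take refining finite partitions of $X$ that generate its Borel sets. Apply the $n$th partition to those of the first $n$ coordinates which precede $t$. Then take the upper limit of the elementary conditional probabilities of $H$, defined as $0$ on null cells. These versions are used below.

*Step 2. The time $\tau$ is noisy.* Suppose it is not, and take $q,A$ from Lemma 1. There is an $\mathcal F_\tau$-measurable random probability measure $\lambda$ on $X^T$ with $\lambda^q=\mu^q$ on $A$. Since $\tau<q$ on $A$, we can choose $H\in\mathcal B_{q-}$ such that $0<\lambda(H)<1$ on a part of $A$ of positive probability. Put
$$\theta=\inf\{t:\mu^t\ne\lambda^t\},\qquad D=1_{\{\tau<\infty\}}\,[\lambda(H\mid\mathcal B_{\theta-})-\lambda(H)] .$$
The measures $\mu$ and $\lambda$ agree on $\mathcal B_{\theta-}$, so $\int D\,d\mu=0$.

We check (4). On $\{\tau<t\}$, the measure $\lambda$, the variable $\theta\wedge t$ and the event $\{\theta\le t\}$ are $\mathcal F_t$-measurable. On $\{\tau<t,\ \theta\le t\}$, the function $D$ is therefore $\mathcal B_t\times\mathcal F_t$-measurable. On $\{\tau<t<\theta\}$, each $B\in\mathcal B_t$ belongs to $\mathcal B_{\theta-}$, and
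$$\int_BD\,d\mu=\int_BD\,d\lambda=\lambda(B\cap H)-\lambda(B)\lambda(H).$$
So (4) holds, and $D$ vanishes by Step 1. But on $A$ we have $\theta\ge q$, whence $D=1_H-\lambda(H)$ $\mu$-a.e. This contradicts the choice of $H$.

*Step 3. A zero-one law.* Let $\nu$ be an $\mathcal F_\tau$-measurable random probability measure on $K$ with $\nu(B)=E(\mu(B)\mid\mathcal F_\tau)$ for $B\in\mathcal B$.

Let $g(x,\omega)$ be bounded, $\mathcal B\times\mathcal F_\tau$-measurable and zero on $\{\tau=\infty\}$. Suppose that $g(\cdot,\omega)$ is $\mathcal B_{\tau(\omega)+}$-measurable when $\tau(\omega)<\infty$. We claim that, a.s., $g(\cdot,\omega)$ equals one and the same constant $\mu$-a.e. and $\nu$-a.e.

On $\{\tau<t\}$, the function $g$ depends on $x$ only through $x^t$, so it is $\mathcal B_t\times\mathcal F_t$-measurable there. Consequently $\bar g=\int g\,d\mu$ is $\mathcal F_\tau$-measurable, and $D=g-\bar g$ satisfies (4). Step 1 gives $\int|g-\bar g|\,d\mu=0$. Conditioning on $\mathcal F_\tau$ gives $\int|g-\bar g|\,d\nu=0$, which proves the claim.

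Apply this to
$$g=1_{\{\tau<\infty\}}\limsup_n\nu(H\mid\mathcal B_{(\tau+1/n)-}),$$
where $H$ runs through a countable algebra generating $\mathcal B$. When $\tau(\omega)<\infty$, reverse martingale convergence identifies $g(\cdot,\omega)$ with $\nu(H\mid\mathcal B_{\tau+})$. All these conditional probabilities are constant. Hence $\mathcal B_{\tau+}$ is $\nu$-trivial a.s. on $\{\tau<\infty\}$.

*Step 4. The measures $\nu^s$, $s>\tau$, have no atoms.* Otherwise, for some rational $q$, the event
$$A=\{\tau<q,\ \nu^q\text{ has an atom}\}\in\mathcal F_\tau$$
has positive probability. By (F1) there is an $\mathcal F_\tau$-measurable path $y$ with $\nu\{x:x^q=y^q\}>0$ on $A$. Let
$$\sigma(x,\omega)=\inf\{t\in T:x_t\ne y_t(\omega)\}.$$
On $A$ we have $\nu(\sigma>\tau)>0$. The claim of Step 3, with $g=1_A1_{\{\sigma>\tau\}}$, shows that $\mu(\sigma>\tau)=1$ a.s. on $A$.

Put
$$D(x,\omega)=1_A\int\operatorname{sgn}\big(\sigma(x)-\sigma(x')\big)\,\mu(dx'),$$
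where the sign is $0$ if both times are infinite. By antisymmetry, for every Borel set $B$,
$$\int_BD\,d\mu=1_A\int_B\int_{B^c}\operatorname{sgn}\big(\sigma(x)-\sigma(x')\big)\,\mu(dx')\,\mu(dx). \tag{5}$$
In particular, $\int D\,d\mu=0$.

If $B\in\mathcal B_t$, $x\in B$ and $x'\notin B$, then $x^t\ne x'^{\,t}$, so $\min(\sigma(x),\sigma(x'))\le t$. We may therefore replace $\sigma$ in (5) by $\sigma\wedge s$ for any $s>t$. It follows that (5) is $\mathcal F_s$-measurable on $\{\tau<t\}$ for all $s>t$, which gives (4). Thus $D$ vanishes.

Now fix a typical $\omega\in A$ and take $B=\{x:\sigma(x,\omega)>c\}$ in (5). We get $\mu(\sigma>c)\,\mu(\sigma\le c)=0$ for all $c$. So $\sigma$ is $\mu$-a.e. equal to a constant, and this constant exceeds $\tau$. Then $\mu^t=\delta_{y^t}$ for some $t>\tau$, contrary to the definition of $\tau$.

*Step 5. The program $\xi$.* The measure $\nu^\tau$ is a point mass a.s. On $\{\tau<\infty\}$ this follows from Step 3, and on $\{\tau=\infty\}$ we have $\nu=\mu$. By (F1), choose an $\mathcal F_\tau$-measurable $\xi:\Omega\to K$ with $\nu^\tau=\delta_{\xi^\tau}$ a.s.

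On $\{\tau\le t\}$, the whole path $\xi$ is $\mathcal F_t$-measurable. On $\{\tau>t\}$, the measure $\mu^t$ is $\mathcal F_\tau$-measurable, so $\delta_{\xi^t}=\nu^t=\mu^t$ there. Hence $\xi$ is a program.

By Steps 3 and 4, $\nu$ satisfies (3) with $(y,t)=(\xi,\tau)$ a.s. on $\{\tau<\infty\}$. Lemma 3 supplies the cascades. ∎

**3.2.** PROOF OF THEOREM 1. Theorem 4 shows that (e) implies (d).

Let $\bar X$ be a metrizable compactification of $X$, and let $\rho$ be a metric on $\bar X^T$. Let $\mathcal R$ be the set of randomized programs with values in $\bar X^T$. It is defined by requiring that $\int f\,d\mu$ lie in the weakly closed subspace $L^2(\mathcal F_t)$ for every $t$ and every continuous function $f$ of $x^t$. By (F2), $\mathcal R$ is compact and convex. Its elements carried by $K$ form a face. So, under (d), every extreme point of $\mathcal R$ carried by $K$ is a program.

*(d) implies (a).* We may assume that $\Phi$ is finite for some program. Extend $\varphi$ by $+\infty$ outside $K$. By (iii), the extension is lower semicontinuous on $\bar X^T$. By (F2), the minimizers of $E\int\varphi\,d\mu$ form a nonempty compact face of $\mathcal R$. The Krein–Milman theorem gives an extreme point of this face. It has finite cost, so it is carried by $K$, and it is therefore an optimal program.

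*(d) implies (b).* Let $T_n$ be finite sets increasing to $T$. Applying (F1) successively at the times of $T_n$, choose an adapted family $(\xi^n_t)_{t\in T_n}$ in the projection of $\Gamma$ on $X^{T_n}$. This is possible because the projection on the coordinates in $T_n\cap[0,t]$ is a continuous image of $\Gamma^t$. Give the remaining coordinates of $\xi^n$ a fixed value.

Then $\rho(\xi^n,\Gamma)\to0$ uniformly, so the minimum of $E\int\rho(x,\Gamma)\,\mu(dx)$ over $\mathcal R$ is zero. An extreme minimizer is carried by $\Gamma\subset K$ and is the required program.

Separability has not been used so far. We assume it for the rest of the proof.

*(d) implies (c).* The set $\mathcal R$ is now metrizable. By Choquet's theorem, a randomized program $\mu$ is a barycenter $\int_0^1\mu_r\,dr$, where $r\mapsto\mu_r$ is Borel and the $\mu_r$ are extreme in $\mathcal R$. By the monotone class theorem, the barycentric formula holds for all bounded measurable integrands. Applied to $1_K$, it shows that $\mu_r$ is carried by $K$, and hence is a program, for almost all $r$.

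Disintegrate the measure $dr\,P(d\omega)\,\mu_{r,\omega}(dx)$ over $[0,1]\times(\Omega,\mathcal F_\infty)$, obtaining a jointly measurable kernel $\kappa$. Countably many of the functionals in (F2) separate the $\mathcal F_\infty$-measurable random measures. Therefore $\kappa_{r,\cdot}=\mu_r$ a.s., for almost all $r$. Thus $\kappa_{r,\omega}=\delta_{\xi(r,\omega)}$ almost everywhere, with $\xi$ measurable. Replacing $\xi$ by a fixed path of $K$ on the exceptional sets gives (c).

*If (e) fails, then (a), (b) and (c) fail.* Let $\tau,\xi$ be a pair excluded by (e). Give $K$ its fine topology, so that $C(S,K)$ is Polish.

The set of all $(y,t,\beta,(t_k))$, with $\beta\in C(S,K)$, which satisfy Definition 2 is Borel. Indeed, the required equalities can be checked coordinate by coordinate. By compactness, the required inequalities say that for each $k$ some finite subset of $T\cap[0,t_k]$ distinguishes $\beta(a)$ from $\beta(b)$ whenever $a_k\ne b_k$. For a fixed finite subset this is an open condition on $\beta$.

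Definition 2 involves $y$ only through $y^t$. So Lemma 3 and (F1) provide an $\mathcal F_\tau$-measurable choice of a cascade $(\beta,(t_k))$ at $(\xi,\tau)$ on $\{\tau<\infty\}$. Put $t_k=\infty$ elsewhere, and take the signs $\varepsilon_k$ of Lemma 2.

For each $\omega$, equation (2) has exactly two solutions in $S$, of the form $\pm a$. Define
$$\Gamma=\{\beta(a),\beta(-a)\}\ \text{ on }\{\tau<\infty\},\qquad \Gamma=\{\xi\}\ \text{ on }\{\tau=\infty\},$$
and let $\mu$ be the uniform distribution on $\Gamma$.

Fix $t$. The events
$$\{t\le\tau\},\qquad A_0=\{t_1<t\},\qquad A_k=\{t_{k+1}<t\le t_k\}\quad(k\ge1)$$
belong to $\mathcal F_t$ and partition $\Omega$. On the first of them, $\Gamma^t=\{\xi^t\}$. On $A_k$, the mapping $\beta$ and the signs $\varepsilon_j$, $j\ge k$, are $\mathcal F_t$-measurable, and $\beta(a)^t$ depends only on $(a_j)_{j\ge k}$. For the two solutions of (2), these tails are
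$$\pm(1,\ \varepsilon_k,\ \varepsilon_k\varepsilon_{k+1},\ \dots).$$
Hence $\Gamma$ is a nonanticipating set and $\mu$ is a randomized program.

Suppose that a program $\eta$ lies in $\Gamma$ a.s. On $\{\tau<\infty\}$ write $\eta=\beta(a)$, where $a$ solves (2). By (1), the event $\{\tau<\infty,\ a_k=1\}$ is, up to a null set, the projection on $\Omega$ of
$$\{(b,\omega):\tau<\infty,\ b_k=1,\ \beta(b)^{t_k}=\eta^{t_k}\}.$$
By (F1) it belongs to $\mathcal F_{t_k}$, which contradicts Lemma 2. So (b) fails. Assertion (c) fails too, since almost every component of a mixture representing $\mu$ would be a selector of $\Gamma$.

Finally, let $R=\beta(S)$ on $\{\tau<\infty\}$ and $R=\{\xi\}$ elsewhere. Put $\varphi(x,\omega)=\rho(x,\Gamma(\omega))$ for $x\in R(\omega)$, and $\varphi=+\infty$ otherwise. Then $\varphi\in\mathfrak B(K)$, and $\Phi(\eta)>0$ for every program $\eta$.

Define $a^n\in S$ by $a^n_k=1$ for $k\ge n$ and $a^n_k=\varepsilon_k\cdots\varepsilon_{n-1}$ for $k<n$. Let $\eta_n=\beta(a^n)$ on $\{\tau<\infty\}$ and $\eta_n=\xi$ elsewhere. The partition used above shows that $\eta_n$ is a program. The sequence $a^n$ agrees up to index $n$ with a solution of (2). By the uniform continuity of $\beta$, we have $\varphi(\eta_n,\omega)\to0$. Bounded convergence gives $\Phi(\eta_n)\to0$. The infimum in (I) is thus zero and is not attained, so (a) fails. ∎

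Smoothness of the cost in $x$ does not remove the obstruction. Suppose that $K$ is a uniformly compact set of continuous real paths on $[0,1]$, and write $\Gamma=\{y,y'\}$. The last argument then applies equally to the quartic polynomial $\varphi=\|x-y\|_{L^2}^2\,\|x-y'\|_{L^2}^2$.

**3.3.** PROOF OF THEOREM 2. Under the hypothesis on $K$, condition (e) says that there is no noisy time.

Suppose first that the filtration is generated by a step process $Y$. Let $\tau$ be a stopping time with $P(\tau<\infty)>0$, and let $A\in\mathcal F_{\tau+\delta}$. Put $C_j=\{j\delta\le\tau<(j+1)\delta\}$. Since $A\cap C_j\in\mathcal F_{(j+2)\delta}$, this event is a.s. of the form $\{(Y_s)_{s\le(j+3)\delta}\in G_j\}$ for a measurable set of paths $G_j$. Define
$$A'=\bigcup_jC_j\cap\{(Y_{s\wedge\tau})_{s\le(j+3)\delta}\in G_j\}\in\mathcal F_\tau .$$
The events $A$ and $A'$ agree a.s. where $\tau<\infty$ and $Y$ is constant on $[\tau,\tau+3\delta]$. Hence $P(A\triangle A'\mid\tau<\infty)\to0$ as $\delta\to0$, uniformly in $A$. If $P(A\mid\mathcal F_\tau)=1/2$ on $\{\tau<\infty\}$, this probability equals $1/2$. So $\tau$ is not noisy.

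Conversely, suppose that there is no noisy time. By separability, for each rational $q\ge0$ there is a real variable $\zeta_q$ generating $\mathcal F_q$ up to null sets. Fix a stopping time $\tau$. For an $\mathcal F_\tau$-measurable family $y=(y_q)$, put
$$\sigma_y=\inf\{q:\zeta_q\ne y_q\}.$$
By right-continuity, $\{\sigma_y>\tau\}\in\mathcal F_\tau$. Families $y$ can be pasted along countable $\mathcal F_\tau$-measurable partitions. So there is a $y$ for which this event is largest up to null sets.

This event is a.s. all of $\{\tau<\infty\}$. Otherwise, apply Lemma 1 to the stopping time equal to $\tau$ on the remaining part of $\{\tau<\infty\}$ and to $\infty$ elsewhere. On an event of positive probability in that part, $(\zeta_r)_{r\le q}$ coincides with an $\mathcal F_\tau$-measurable family, where $q>\tau$. This contradicts maximality.

Put $\tau'=\sigma_y$ on $\{\tau<\infty\}$ and $\tau'=\infty$ elsewhere. Then $\tau'$ is a stopping time, and $\tau'>\tau$ a.s. on $\{\tau<\infty\}$. Each $\zeta_q$ coincides on $\{\tau\le q<\tau'\}$ with an $\mathcal F_\tau$-measurable variable.

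For countable ordinals, define $\tau_0=0$ and $\tau_{\alpha+1}=\tau_\alpha'$, taking suprema at limit ordinals. The numbers $Ee^{-\tau_\alpha}$ decrease strictly while they are positive. Hence $\tau_\gamma=\infty$ a.s. for some countable $\gamma$.

Let $\eta_\alpha$ be a real variable generating $\mathcal F_{\tau_\alpha}$ up to null sets. Put
$$Y_t=(\alpha,\eta_\alpha)\qquad\text{for }\tau_\alpha\le t<\tau_{\alpha+1},\quad\alpha<\gamma,$$
and let $Y$ be constant on the exceptional null set. This is an adapted step process, and each $\zeta_q$ is a.s. a Borel function of $Y_q$. By right-continuity, $Y$ generates the filtration. ∎

PROOF OF THEOREM 3. Property (γ) implies (e) for every filtration, so it implies (α) by the last assertion of Theorem 1. Clearly (α) implies (β). The Brownian filtration is separable, and each constant time is noisy for it. A cascade at $(y,t)$, together with the constant program $\beta(a)$ for any fixed $a$, would therefore violate (e). So (β) implies (γ).

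Suppose that (δ) holds and that there is a cascade at $(y,t)$. By (1), $\gamma_t(\beta(a))$ is unchanged when finitely many of the $a_k$ are changed. By the zero-one law, it is constant almost everywhere for the coin-tossing measure. But (1) also shows that each of its level sets is countable. This contradiction proves that (δ) implies (γ).

If (δ) fails at some $t$, apply (F4) to the relation of having the same germ at $t$. We obtain a probability measure $\nu$ on $K$ for which $\mathcal B_{t+}$ is trivial and every germ has measure zero. Then $\nu^t$ is a point mass and $\nu^s$ has no atoms for $s>t$. By Lemma 3, $K$ has a cascade. ∎

---

¹ Any increasing family of σ-algebras indexed by a countable linearly ordered set can be put in this form, up to null sets. Embed the index set in $[0,\infty)$ so that each of its points is followed by a gap.

² Some restriction on the size of the space is to be expected for the necessity of (e). On the saturated spaces of Hoover and Keisler [10], weak solutions can be realized without enlarging the space.
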